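# Evaluating AND/OR Search Graphs without Storing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper shows that the savings obtained by merging nodes in AND/OR search survive, up to a quasi-polynomial, when the cache is taken away. An AND/OR graph over $n$ variables with $N$ reachable nodes, each of which can be identified and expanded in polynomial time, is evaluated in polynomial space and, up to a polynomial factor, in time $(2N)^{O(\log n)}$. This covers component caching with dynamic variable ordering, provided that branching depends only on the current subproblem and no clauses are learned.

Polynomial space and quasi-polynomial time also suffice when $N$ is the size of the *minimal* AND/OR graph along a given legal tree, for which no merging rule is supplied. We prove this for pairwise models, for models of bounded degree, and for belief networks searched in topological order. It fails for ternary constraints unless NP has randomized quasi-polynomial algorithms. Given a satisfiability oracle it holds for every tabular model, even when $N$ counts only the minimal backtrack-free graph. No traversal of an AND/OR tree achieves these bounds.

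## 1 Introduction

The AND/OR framework of [Dechter2004] describes search over a graphical model at three levels of compression. The search *tree* exploits decomposition and can be traversed in linear space. The context-based search *graph* also merges subproblems that have the same context. The *minimal* graph merges all identical subproblems. For $n$ variables and tree-width $w$, the tree can be kept to size $\exp(O(w\log n))$ and the graphs to size $n\exp(O(w))$. A graph, however, is traversed with a cache that may be as large as the graph itself.

These bounds suggest that giving up the cache costs a factor of $\log n$ in the exponent. But they compare two worst cases. Determinism, evidence and repeated table entries can make the graph of an instance far smaller than its tree-width indicates, and its tree need not shrink with it. On such instances caching is exponentially more powerful than plain backtracking [Bacchus et al.2009]. It is natural to ask whether this gain really depends on memory.

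We show that most of it does not. The factor $\log n$ is valid instance by instance, in three settings.

1. **Graphs with a merging rule.** Suppose nodes have keys, and the expansion of a node is determined by its key. Then a graph with $N$ reachable nodes can be evaluated with $(2N)^{O(\log n)}$ node operations, up to a polynomial factor, while holding polynomially many nodes. More memory can be traded for time. For bounded domains, graphs of size $2^{o(n)}$ need only $2^{o(n)}$ operations (Theorem 1, Corollary 1).
2. **Minimal graphs.** Suppose a legal tree is given, and each of its buckets either is pairwise or has a table of polynomial size. Then inference takes polynomial space and time quasi-polynomial in the size of the minimal graph (Theorem 2). The difficulty here is that deciding whether two nodes merge is itself a search problem.
3. **Minimal backtrack-free graphs.** Given a legal tree and a satisfiability oracle, the same holds for every tabular model, relative to the graph in which dead-ends are removed and proportional subproblems are merged (Theorem 3).

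The first result builds on classical midpoint recursion and circuit balancing, which Section 6 credits in detail. To our knowledge, earlier polynomial-space bounds for general graphical models are governed by the number of subproblems that the structure permits. Ours are governed by the number that occur.

Section 2 gives background. Sections 3, 4 and 5 treat the three settings, and Section 6 discusses related work and limitations.

## 2 Preliminaries and Background

A **graphical model** has $n\ge2$ variables, with domains $D_X$ of size at most $k$, and functions given as tables of nonnegative rationals. Its input length is $L\ge\max(n,k)$. The task is to compute

$$Z=\sum_x\prod_f f(x),$$

or the same expression with a maximum in place of the sum. This includes solution counting, the probability of evidence, and the value of the most probable explanation. Evidence is entered by shrinking a domain to one value. We scale each table to have integer entries. Logarithms are to base 2.

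A **legal tree** $T$, also called a pseudo tree, is a rooted tree on the variables in which every scope lies on one root-to-leaf path. We write $T_X$ for the subtree rooted at $X$. The **bucket** of $X$ contains the functions whose deepest variable is $X$, and $\lambda_X$ is their product. An assignment to a path from the root is **consistent** if $\lambda_X\ne0$ for every $X$ on the path.

The **AND/OR search tree** has an OR node $(X,a)$ for every consistent assignment $a$ to the proper ancestors of $X$. Below it there is an AND node labeled $\lambda_X(a,x)$ for each value $x$ that makes this label nonzero. The children of that AND node are the nodes $(Y,(a,x))$, for the children $Y$ of $X$ in $T$.

To include dynamic orderings we use a more general notion. From now on "node" means OR node, and AND nodes are called branches.

**DEFINITION 1 (AND/OR graph).** *An AND/OR graph is a finite set of nodes, all reachable from a root. Each node $v$ has a size $|v|\in\{1,\dots,n\}$ and at most $k$ branches. A branch $b$ has a weight $w(b)$ in a commutative semiring, and a list of children whose sizes sum to less than $|v|$. The value of $v$ is*

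$$\mathrm{val}(v)=\sum_{b}w(b)\prod_{u\text{ child of }b}\mathrm{val}(u).$$

The size of a node is normally its number of unassigned variables.

**DEFINITION 2 (keyed graph).** *A keyed graph is accessed through descriptions of its nodes, starting from a description of the root. From any description of $v$ one can compute its size, its branches with their weights and descriptions of their children, and its key. Keys are totally ordered. Two descriptions have the same key exactly when they describe the same node.*

An **operation** is one of these computations, a key comparison, or a semiring operation. A **record** holds a description, a key and a semiring value.

**Example 1.** *Context merging gives a keyed graph. The description is $(X,a)$, and the key is $X$ together with the part of $a$ that occurs in the buckets of $T_X$. Component caching for model counting gives another. A node is a residual component, and the key is its sorted list of clauses. A branch assigns a variable, propagates, and splits the result into components. The variable may be chosen by any deterministic rule that reads only the component. In both cases the number of possible keys may be exponentially larger than the number of nodes.*

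## 3 Searching Keyed Graphs in Bounded Memory

The algorithm has two parameters. It handles $M$ nodes at a time, and it switches to plain tree search at scale $g$. It is not told the number of nodes.

**THEOREM 1.** *Consider a keyed AND/OR graph with $N$ nodes. Let $M\ge1$ and $1\le g\le n$ be integers, and put $q=\lceil N/M\rceil$ and $h=\lceil\log(n/g)\rceil$. The value of the root can be computed deterministically with*

$$M\,k^{g}\,(5q)^{3h+1}\,(kn)^{O(1)}$$

*operations and $O(kn(M\log n+n))$ records.*

We use one estimate repeatedly. When the graph is unfolded into a tree below $v$, the sizes at depth $t$ sum to at most $|v|k^t$. This also bounds the number of nodes at that depth. In particular $\log N=(kn)^{O(1)}$, so the cost of keeping sets sorted by key is absorbed in the polynomial factor.

### 3.1 Listing the nodes

Let $\mathrm{Reach}_j(U)$ be the set of nodes reachable from $U$ in at most $g2^j$ steps from a node to a child. The **blocks** of a set are its consecutive groups of $M$ nodes in key order, the last possibly smaller. Every set has at most $q$ blocks.

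For $|U|\le M$, procedure NEXT$(U,j,\kappa)$ returns the $M$ nodes of $\mathrm{Reach}_j(U)$ with the smallest keys above $\kappa$, or all such nodes if there are fewer. Starting with $\kappa=-\infty$, and then passing the last key returned, lists the blocks of $\mathrm{Reach}_j(U)$ in at most $q+1$ calls.

- For $j=0$, traverse the unfolded tree below each member of $U$ to depth $g$. Retain the best $M$ distinct nodes seen.
- For $j>0$, list the blocks $B$ of $\mathrm{Reach}_{j-1}(U)$. For each one call NEXT$(B,j-1,\kappa)$. Retain the best $M$ distinct nodes returned.

The second case is correct because $\mathrm{Reach}_j(U)$ is the union of the sets $\mathrm{Reach}_{j-1}(B)$. A node that is among the best $M$ of a union is among the best $M$ of every member containing it.

Each call makes at most $2q+1\le3q$ recursive calls, and a call with $j=0$ costs $Mk^g(kn)^{O(1)}$ operations. Since $g2^h\ge n$, the set $\mathrm{Reach}_h(\{\text{root}\})$ is the whole graph. We obtain the following.

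**Proposition 1.** *A **pass**, which produces the blocks of the whole graph one at a time, takes $Mk^g(3q)^{h+1}(kn)^{O(1)}$ operations. Only one key has to be remembered between consecutive blocks.* □

### 3.2 Evaluating by bands

A **band** of length $s$ is the set of nodes with size in $(p,p+s]$, where $p$ is a positive multiple of $s$.

Let $v$ lie in a band $I$. A branch of $v$ has at most one child in $I$, counted with multiplicity, because two such children would have total size above $2p\ge p+s$. If it has one, its other children have total size less than $s$. For $u\in I$ define

$$A_I(v,u)=\sum_{b\text{ of }v\text{ with child }u}w(b)\prod_{u'\text{ another child of }b}\mathrm{val}(u').$$

For any vector $\beta$ on $I$, the equation $x=\beta+A_Ix$ has exactly one solution, by induction on size. It is $A_I^*\beta$, where $A_I^*=\sum_{t\ge0}A_I^t$ is a finite sum.

Let $\mathrm{ch}(B)$ be the set of all children of the nodes in a block $B$. It has at most $knM$ members. We define two procedures, each taking a set $U$ of at most $knM$ nodes.

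- VALUE$(U,s)$ returns $\mathrm{val}(u)$ for the members of $U$ of size at most $s$.
- PULL$(U,I,\beta)$ returns $A_I^*\beta$ on $U\cap I$. The vector $\beta$ is supported on at most $M$ nodes, and $I$ is given by its interval.

The parameter $s$ and the length of $I$ always have the form $g2^j$. The answer is VALUE$(\{\text{root}\},g2^h)$.

**The recursion for VALUE$(U,2s)$.** Nodes of size at most $s$ are handled by VALUE$(U,s)$. The others lie in the band $I$ with interval $(s,2s]$. Let $c(v)$ be the contribution to $\mathrm{val}(v)$ of the branches with no child in $I$. On $I$ we have $\mathrm{val}=c+A_I\,\mathrm{val}$, and therefore

$$\mathrm{val}=\sum_B A_I^*c_B,\tag{1}$$

where $c_B$ equals $c$ on $B\cap I$ and is zero elsewhere. Make a pass. For each block $B$, obtain $c_B$ from VALUE$(\mathrm{ch}(B),s)$, and add PULL$(U,I,c_B)$ to the output.

**The recursion for PULL$(U,I,\beta)$, with $I$ of length $2s$.** Split $I$ into a lower band $I_0$ and an upper band $I_1$, both of length $s$. Split $\beta$ and $x=A_I^*\beta$ in the same way. The diagonal parts of $A_I$ are $A_{I_0}$ and $A_{I_1}$, and no entry leads from $I_0$ to $I_1$. Hence

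$$x_0=A_{I_0}^*\beta_0,\qquad x_1=A_{I_1}^*\beta_1+\sum_BA_{I_1}^*\gamma_B,\tag{2}$$

where $\gamma_B(v)=\sum_{u\in I_0}A_I(v,u)\,x_0(u)$ for $v\in B\cap I_1$, and $\gamma_B$ is zero elsewhere.

Call PULL$(U,I_0,\beta_0)$ and PULL$(U,I_1,\beta_1)$, and then make a pass. For each block $B$, the calls PULL$(\mathrm{ch}(B),I_0,\beta_0)$ and VALUE$(\mathrm{ch}(B),2s)$ supply every factor that occurs in $\gamma_B$. Add PULL$(U,I_1,\gamma_B)$ to the output.

**The base cases.** VALUE$(U,g)$ uses plain tree search, which visits at most $g^2k^g$ nodes for each member of $U$.

On a band $(p,p+g]$, PULL unfolds the equation $x=\beta+A_Ix$ depth first, and evaluates the other children of each branch used by plain tree search. Give a node $v$ of the band the reduced size $|v|-p$, and leave the other sizes unchanged. On every branch used, the sizes of the children still sum to less than that of the parent. The same bound $g^2k^g$ therefore applies.

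*Proof of Theorem 1.* Give VALUE$(\cdot,g2^j)$ rank $2j$, and give PULL on a band of length $g2^j$ rank $2j+1$. Every recursive call lowers the rank. Correctness follows from (1) and (2) by induction on rank.

A call makes at most $3q+2\le5q$ recursive calls, and the first call has rank $2h$. So there are at most $2(5q)^{2h}$ calls. Each is either a base case, or makes one pass and $O(q)$ vector updates of length at most $knM$. Proposition 1 now gives the bound on operations.

At most $2h+1$ calls are active at once, each holding $O(knM)$ records. In addition there is at most one active recursion of NEXT, with $O(M(h+1))$ records, and one tree search, with $O(kn^2)$ records. □

**The size of the numbers.** Identities (1) and (2) only regroup the terms of $\mathrm{val}$. Indeed, if the weights are treated as indeterminates, every vector that is computed is bounded by $\mathrm{val}$ coefficient by coefficient. Each entry stored for a node is thus a sum of weights of solution subtrees of that node. For the graphical models considered here it has polynomially many bits.

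**Corollary 1.** *Suppose that records have length $L^{O(1)}$ and that operations take time $L^{O(1)}$.*

1. *The root can be evaluated in space $L^{O(1)}$ and time $L^{O(1)}(5N)^{3\lceil\log n\rceil+1}$.*
2. *If $k$ is constant and $N\le2^{\varepsilon n}$, where $0<\varepsilon\le1$, it can be evaluated in space $L^{O(1)}$ and time $L^{O(1)}2^{O(\varepsilon\log(2/\varepsilon)\,n)}$.*
3. *With $M=\lceil N^{1-1/\log n}\rceil$, the space is $ML^{O(1)}$ and the time is $(LN)^{O(1)}$.*

*Proof.* For 1, take $M=g=1$. For 2, take $M=1$ and $g=\lceil\varepsilon n\rceil$. If $\varepsilon$ is unknown, interleave the runs for all $g$. For 3, take $g=1$ and note that $q\le2N^{1/\log n}$. □

## 4 Minimal AND/OR Search Graphs

Fix a model and a legal tree. Following [Dechter2004], two nodes $(X,a)$ and $(X,a')$ are **unifiable** if the subtrees below them are identical, labels included. The **minimal graph** has one node for each class of unifiable nodes. Theorem 1 does not apply to it directly, because we have no keys for these classes.

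**DEFINITION 3 (core, bucket size).** *The bucket of $Y$ is pairwise if all its functions have arity at most two. Its core $C_Y$ is then $\{Y\}$. Otherwise $C_Y$ is the union of the scopes in the bucket. The bucket size of the legal tree is*

$$R=\sum_Y\prod_{X\in C_Y}|D_X|.$$

Note that $R\ge n$.

**Example 2.** *A pairwise model has $R\le nk$ along every legal tree. A model whose primal graph has degree at most $\Delta$ has $R\le nk^{\Delta+1}$ along every legal tree. If the legal tree of a belief network places each variable below its parents, then each bucket holds one conditional probability table, and $R\le L$. None of these conditions bounds the tree-width or excludes zeros.*

**THEOREM 2.** *Given a graphical model and a legal tree of bucket size $R$, whose minimal graph has $N$ nodes, $Z$ can be computed deterministically in space $(LR)^{O(1)}$ and time $L^{O(1)}(NR)^{O(\log n)}$.*

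We first solve a consistency problem on chains, and then use it to compute keys.

### 4.1 The case of chains

Consider ordered variables $x_1,\dots,x_\ell$. A **box** is a product of nonempty subsets of their domains, called its sides. A list of distinct boxes is **separated** if any two of them have disjoint sides at the last variable where their sides differ. A **box constraint** is the union of a separated list, or the complement of such a union.

**DEFINITION 4 (verdict, width).** *A system is a sequence $c_1,\dots,c_m$ of box constraints. The verdict $\varphi(x)$ of a full assignment is the index of the first constraint that it violates, or $m+1$ if it violates none. The system has width at most $W$ if, for each $i$, the assignments $a$ to $x_1,\dots,x_i$ give at most $W$ distinct functions $\varphi(a,\cdot)$.*

Three operations turn a system into another system: shrinking domains, substituting values for an initial segment of the variables, and deleting a final segment of the constraints. None increases the number of boxes. None increases the width either, since each restricts or truncates the verdict.

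**Proposition 2.** *Suppose that a system has $\ell$ variables, at most $R$ constraints, at most $R$ boxes in total, and width at most $W$. One can find a solution, or report that there is none, in space $(2k\ell R)^{O(1)}$ and time $(2k\ell R)^{O(1)}(3WR)^{\lceil\log\ell\rceil}$, without knowing $W$.*

*Proof.* For $\ell=1$ try every value. Otherwise cut the variables in the middle, and write an assignment as $(a,y)$. We will visit one left assignment $a$ for each function $\varphi(a,\cdot)$, using recursive calls on one half at a time.

*Tests.* Call the distinct right parts of the boxes of $c_j$ its *cases*. By separation, the cases of $c_j$ are pairwise disjoint. If $y$ lies in none of them, then $c_j(a,y)$ does not depend on $a$. If $y$ lies in the case $P$, then $c_j(a,y)$ depends only on $a$, and we call this function of $a$ the *test* $(j,P)$.

The left parts of the boxes with right part $P$ form a separated list. So requiring a test to have a given outcome is a box constraint on the left half. There are at most $R$ tests, and together they contain at most $R$ boxes. Order them by $j$, breaking ties in a fixed way.

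*Traces.* The test $(j,P)$ is *live* for $a$ if some $y\in P$ has $\varphi(a,y)\ge j$. The *trace* of $a$ is the sequence of its live tests with their outcomes. It is determined by $\varphi(a,\cdot)$, since for such a $y$ the outcome is true exactly when $\varphi(a,y)>j$. There are therefore at most $W$ traces.

Liveness is decided by one recursive call on the right half. Substitute $a$, shrink the domains to $P$, and keep $c_1,\dots,c_{j-1}$.

*Claim.* Suppose that the first $t$ tests in the trace of $a$ have the same outcomes on $a'$ as on $a$. Then the two traces share their first $t$ entries. If the trace of $a$ continues, the trace of $a'$ continues with the same test. If it does not, then $\varphi(a',\cdot)=\varphi(a,\cdot)$.

To prove the claim, let $j$ be the constraint index of test number $t+1$ in the trace of $a$, or $j=m+1$ if there is no such test. All tests of index below $j$ that are live for $a$ are among the first $t$.

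Fix $y$, and let $i<j$ satisfy $i\le\varphi(a,y)$. Either $y$ lies in no case of $c_i$, or it lies in a case whose test is live for $a$. In both situations $c_i(a',y)=c_i(a,y)$. It follows that

$$\min(\varphi(a',y),j)=\min(\varphi(a,y),j)\qquad\text{for all }y.$$

Thus $a$ and $a'$ have the same live tests of index at most $j$. When $j=m+1$ they have the same verdicts. This proves the claim.

*Enumeration.* Procedure VISIT$(a,t_0)$ is responsible for all traces that share their first $t_0$ entries with the trace of $a$.

1. Compute the trace of $a$.
2. By a recursive call on the right half, look for $y$ such that $(a,y)$ is a solution. Stop if one is found.
3. For each position $t>t_0$ of the trace, form a system on the left half. It requires, in order, that tests $1,\dots,t-1$ of the trace keep their outcomes and that test $t$ has the opposite outcome. Solve it recursively. If a solution $a'$ is returned, call VISIT$(a',t)$.

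Start with any $a$ and $t_0=0$. By the claim, any other trace for which a call is responsible first departs from the trace of $a$ at some position $t>t_0$, by giving the opposite outcome to the same test. The solutions of the system in step 3 are exactly the left assignments whose traces depart at $t$, and these traces share their first $t$ entries. So, unless the search stops early, each trace is visited exactly once. Assignments with equal traces have equal verdict functions, so a solution is found if one exists.

*Width of the new systems.* The systems on the right half have width at most $W$, since they arise from the three operations above.

Now consider a system of step 3 and a left assignment $a'$. If $a'$ meets the first $i-1$ requirements, where $i\le t$, then by the claim the test in requirement $i$ is test number $i$ of the trace of $a'$. The first requirement that $a'$ violates can therefore be read from its trace. So the new verdict of $a'$ is a function of $\varphi(a',\cdot)$. Consequently, two prefixes of the left half that induce the same function under $\varphi$ also induce the same function under the new verdict. The new system has width at most $W$. It also has at most $R$ constraints and $R$ boxes.

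*Cost.* There are at most $W$ visits, each with at most $2R+1\le3R$ recursive calls on at most $\lceil\ell/2\rceil$ variables. This gives the time bound. At each level of the halving, VISIT is nested to depth at most $R+1$, and each of its calls holds polynomially many bits. □

### 4.2 Keys for unifiable nodes

Fix a node $(X,a)$ and a variable $Y\in T_X$. Let $\tau$ assign the variables of $C_Y\cap T_X$. Let $\mu_Y(a,\tau)$ be the product of those functions in the bucket of $Y$ whose variables are all assigned by $a$ and $\tau$.

If the bucket is not pairwise, this product includes all its functions. If it is pairwise, the remaining functions have both variables in $T_X$. In either case, for every assignment $y$ to the path from $X$ to $Y$ that agrees with $\tau$,

$$\lambda_Y(a,y)=\mu_Y(a,\tau)\,\nu_Y(y),\tag{3}$$

where $\nu_Y$ does not depend on $a$. Call $(Y,\tau)$ **reachable** if $(a,y)$ is consistent for some such $y$. Define the key of $(X,a)$ to be $X$ together with the sorted list of triples $(Y,\tau,\mu_Y(a,\tau))$ over all reachable pairs.

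**Proposition 3.** *Two nodes are unifiable if and only if their keys are equal.*

*Proof.* The labeled subtree determines the reachable pairs. For each of them it contains a nonzero label $\lambda_Y(a,y)$, which determines $\mu_Y(a,\tau)$ by (3).

Conversely, suppose that $(X,a)$ and $(X,a')$ have equal keys. Let $y$ be a consistent extension of $a$ along a path descending from $X$. Each variable on that path contributes to the common key a triple that agrees with $y$. By (3), all labels along $y$ are the same under $a'$ as under $a$, and in particular they are nonzero. By symmetry the subtrees are identical. □

*Proof of Theorem 2.* Describe a node of the minimal graph by any of its representatives $(X,a)$, and give it size $|T_X|$. Its branches are computed directly from the tables. Its key requires at most $R$ reachability questions, which we answer with Proposition 2.

For the path from $X$ to $Y$, form the system of constraints $\lambda_{Y'}\ne0$, one for each variable $Y'$ on the path, in path order and with $a$ substituted. These are box constraints.

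- If the bucket of $Y'$ is not pairwise, use one box for each nonzero tuple of $\lambda_{Y'}$, with full sides outside its scope. Distinct boxes differ only in singleton sides.
- If the bucket is pairwise, use one box for each value $v$ of $Y'$ for which $\lambda_{Y'}$ can be nonzero. Its side at $Y'$ is $\{v\}$. Its side at an earlier variable consists of the values compatible with $v$, and its later sides are full. Two such boxes last differ at $Y'$, where they are disjoint.

The system has at most $R$ constraints and at most $R$ boxes.

Its width is at most $N+n$. An inconsistent prefix has a constant verdict, for which there are at most $n$ possibilities. The verdict function of a consistent proper prefix is determined by the class of the next node on the path, for which there are at most $N$ possibilities. Full assignments give at most $n+1$ verdicts.

After the domains are shrunk to agree with $\tau$, the system has a solution exactly when $(Y,\tau)$ is reachable. So a key is computed in space $(LR)^{O(1)}$ and time $L^{O(1)}(NR)^{O(\log n)}$. By Proposition 3 the minimal graph is now a keyed graph, and its root has value $Z$. Apply Theorem 1 with $M=g=1$. □

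### 4.3 Two limits

The dependence on $R$ cannot simply be dropped, even at arity three.

**Proposition 4.** *Suppose that the solutions of ternary constraint networks can be counted in time quasi-polynomial in $L+N$, where $N$ is the size of the minimal graph along a given legal tree. Then NP has randomized quasi-polynomial algorithms.*

*Proof.* Take a 3-CNF with at most one solution, in which every variable occurs. Form its dual binary network. This has one variable per clause, ranging over the satisfying assignments of that clause, and agreement constraints between clauses. It also has at most one solution.

Add a single-valued variable to every scope, and place it last in a legal chain. All constraints now lie in the last bucket. The subtree below a prefix depends only on whether that prefix extends to the solution, so $N\le2n$. The supposed algorithm decides the formula in quasi-polynomial time. By [Valiant & Vazirani1986], NP reduces by randomized polynomial-time reductions to satisfiability of formulas with at most one solution. The usual conversion to 3-CNF preserves the number of solutions. □

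Nor can Theorem 2 be obtained by finding a better search tree.

**Proposition 5.** *For every $r\ge2$ there is a belief network with $4r$ unobserved binary variables, and a topological legal chain along which $N$ and $R$ are $r^{O(1)}$, such that every AND/OR search tree has at least $2^r$ leaves. This holds even if the search orders variables dynamically, prunes every dead-end, stops at constant subproblems, and splits a subproblem whenever its function factors.*

*Proof.* Take uniform root variables $x_i,x_i',y_j,y_j'$ for $1\le i,j\le r$. For each $(i,j)$ add a gate $x_i\vee x_i'\vee y_j\vee y_j'$, observed to be true. Order the $x$-pairs first, then the $y$-pairs, and then the gates lexicographically.

The subtree below a prefix is determined by its first all-zero $x$-pair, its first all-zero $y$-pair, and the value in a half-assigned pair. There are thus $O(r^2)$ nodes per variable. Also $R=O(r^2)$.

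Consider a partial assignment with no all-zero pair that touches fewer than $r$ pairs. Its residual constraint is $\bigwedge_{i,j}(P_i\vee Q_j)$, where the $P_i$ and $Q_j$ are the remains of the unsatisfied pairs on the two sides. Both families are nonempty. These clauses are the prime implicates of the residual, and they form a connected hypergraph. A prime implicate of a satisfiable conjunction over disjoint sets of variables lies within one conjunct. So in any split all relevant variables stay in one nonconstant subproblem.

Follow that subproblem down the search tree. When the search branches on a variable of an untouched pair, follow both values, neither of which is a dead-end. On any other variable follow the value 1. No pair ever becomes all-zero, so every such walk meets at least $r$ two-way branchings. □

## 5 The Minimal Backtrack-Free Graph

The obstacle in Proposition 4 is satisfiability. We now show that it is the only one.

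For a node $(X,a)$ and an assignment $y$ to $T_X$, let

$$F_{X,a}(y)=\prod_{Y\in T_X}\lambda_Y(a,y).$$

A **solution** of the model is a full assignment of nonzero weight.

**DEFINITION 5 (minimal backtrack-free graph).** *Keep only the nodes $(X,a)$ for which $a$ extends to a solution. Merge $(X,a)$ with $(X,a')$ whenever $F_{X,a}$ and $F_{X,a'}$ are proportional. The number of classes is denoted $N_{bf}$.*

This is the weighted AND/OR decision diagram of [Mateescu et al.2008] before redundant nodes are bypassed. Unifiable nodes have equal functions, so $N_{bf}\le N$.

**THEOREM 3.** *Given a graphical model, a legal tree and a satisfiability oracle, $Z$ can be computed in space $L^{O(1)}$ and time $L^{O(1)}(N_{bf}+2)^{O(\log n)}$. All queries have length $L^{O(1)}$. For a constraint network, or a CNF given by its clauses, it suffices to have an oracle that decides whether a partial assignment extends to a solution of the input.*

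*Proof.* One query settles the case $Z=0$, so assume that there is a solution.

*The graph.* For a retained node write $F=F_{X,a}$. Let $y_0$ be the lexicographically first point of the support of $F$, and put $\sigma(X,a)=F(y_0)$. The class of the node is identified with the normalized function $F/F(y_0)$.

Give the node a branch for each value $x$ such that $F(x,\cdot)$ is not identically zero. Its children are the nodes $(Y,(a,x))$, and its weight is

$$\frac{\lambda_X(a,x)}{\sigma(X,a)}\prod_{Y\text{ child of }X}\sigma(Y,(a,x)).$$

The function $F(x,\cdot)$ is a nonzero product over the disjoint subtrees $T_Y$. It therefore determines each factor up to scale, and hence the classes of the children. The weight is the normalized function evaluated at $x$ and at the first support points of the children. So the branches depend only on the class. By induction the value of the node is $\sum_yF(y)/F(y_0)$, and $Z$ is recovered by multiplying by $\sigma$ at the root.

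*The keys.* Consider the pairs $(f,\tau)$ in which $f$ lies in a bucket of $T_X$ and $\tau$ assigns the variables of $f$ that lie in $T_X$. There are at most $L$ such pairs. Let $P$ be the set of pairs whose $\tau$ agrees with some point in the support of $F$.

The support determines $P$. Conversely, $y$ lies in the support exactly when all its projections lie in $P$, because $(f,\tau)\in P$ implies $f(a,\tau)\ne0$.

Let $\chi(y)$ be the indicator vector of the pairs that agree with $y$, with one extra coordinate equal to 1. After $y_0$, let $y_i$ be the first support point whose vector lies outside the span of $\chi(y_0),\dots,\chi(y_{i-1})$, for as long as there is one. This sequence has at most $L+1$ members and depends only on the support. The key consists of $X$, $P$ and the ratios $F(y_i)/F(y_0)$ in lowest terms.

Proportional functions have equal keys. Conversely, equal keys give equal supports. On the common support, $\log(F(y)/F(y_0))$ is a linear function of $\chi(y)$, so its values at the $y_i$ determine it. Hence equal keys give equal normalized functions.

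Keys and branches are computed with polynomially many NP queries of polynomial length, using prefix search to find first points. Apply Theorem 1 with $M=g=1$. Each entry stored for a node is an integer multiple of $1/\sigma(X,a)$ that does not exceed the value of the node, so it has polynomial length.

*Constraint networks.* Here all weights and ratios are 1, and $(X,P)$ is already a key. Since $a$ extends to a solution and separates $T_X$ from the rest of the model, $(f,\tau)\in P$ exactly when $(a,\tau)$ extends to a solution. Branches are found in the same way.

For a CNF, take the clauses in the buckets of $T_X$ and cut each down to its literals in $T_X$. In place of $P$, record which of the resulting clauses are implied by $F$. Their conjunction is $F$. Each implication is tested by one query, which extends $a$ by the assignment that falsifies the clause. □

**Corollary 2.** *Given a legal tree, the models of a Horn formula or a 2-CNF can be counted without an oracle, in polynomial space and time $L^{O(1)}(N_{bf}+2)^{O(\log n)}$. The same holds for any class of constraint networks in which extendability of partial assignments is decidable in polynomial time.* □

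## 6 Conclusions, Discussion, Related Work

[Dechter2004] separates two ways of shrinking a search space, merging and pruning. Under the conditions stated above, the benefit of merging can be had in polynomial space, at the price of a logarithmic factor in the exponent. This is true even for merges that no context reveals. Once satisfiability can be decided, it is true for every tabular model along any given legal tree.

**Relationship with structural tradeoffs.** Recursive conditioning [Darwiche2001], the algorithms of [Allender et al.2014] and the query plans of [Deeds et al.2025] trade time against space in terms of widths and table sizes. Their guarantees do not improve when an instance happens to have few distinct subproblems. For the network of Proposition 5, whose primal graph contains $K_{2r,2r}$, the tree-width bounds are exponential in $r$, whereas Theorem 2 gives time $r^{O(\log r)}$. Conversely, for bounded domains and $w\ge\log n$, Corollary 1 returns the bound $\exp(O(w\log n))$.

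**Relationship with reachability and circuit balancing.** The midpoint recursion of Section 3.1 is due to [Savitch1970]. [Cook & Rackoff1980] showed that it can be carried out by a machine that reaches new nodes only along arcs. Processing nodes in blocks comes from [Barnes et al.1998]. Cutting a solution tree where its size crosses a threshold is the balancing method of [Ruzzo1980] and [Valiant et al.1983]. Theorem 1 combines these ideas with listing in key order, so that its cost depends on the nodes reached and not on the number of possible keys. Polynomial-space algorithms that exploit sparse tables were obtained for certain algebraic dynamic programs by [Kaski et al.2012].

**Relationship with minimization.** The reachability and balancing methods above need to recognize when two nodes are the same. Proposition 2 removes this need by identifying classes during the recursion itself. Its traces resemble the classification trees of automata learning [Kearns & Vazirani1994], but the tree of traces is never stored and no teacher is used. The set $P$ of Section 5 is a form of the minimal network of [Montanari1974].

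**What remains open.** We take the legal tree or the branching rule as given and do not optimize it. Solvers whose branching depends on the history of the search, or which keep learned clauses, fall outside Definition 2. Whether their savings also survive in polynomial space is not settled here. Finally, we prove no lower bound on the factor $\log n$, and we have not tried to make the constants in the exponents practical.

## References

[Allender et al.2014] Allender, E.; Chen, S.; Lou, T.; Papakonstantinou, P.; and Tang, B. 2014. Width-parametrized SAT: Time-space tradeoffs. *Theory of Computing* 10.

[Bacchus et al.2009] Bacchus, F.; Dalmao, S.; and Pitassi, T. 2009. Solving #SAT and Bayesian inference with backtracking search. *Journal of Artificial Intelligence Research* 34.

[Barnes et al.1998] Barnes, G.; Buss, J.; Ruzzo, W.; and Schieber, B. 1998. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing* 27.

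[Cook & Rackoff1980] Cook, S., and Rackoff, C. 1980. Space lower bounds for maze threadability on restricted machines. *SIAM Journal on Computing* 9.

[Darwiche2001] Darwiche, A. 2001. Recursive conditioning. *Artificial Intelligence* 126.

[Dechter2004] Dechter, R. 2004. AND/OR search spaces for graphical models. University of California, Irvine.

[Deeds et al.2025] Deeds, K.; Merkl, T. C.; Pichler, R.; and Suciu, D. 2025. The space-time complexity of sum-product queries. arXiv:2509.11920.

[Kaski et al.2012] Kaski, P.; Koivisto, M.; and Nederlof, J. 2012. Homomorphic hashing for sparse coefficient extraction. In *IPEC*.

[Kearns & Vazirani1994] Kearns, M., and Vazirani, U. 1994. *An Introduction to Computational Learning Theory*. MIT Press.

[Mateescu et al.2008] Mateescu, R.; Dechter, R.; and Marinescu, R. 2008. AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. *Journal of Artificial Intelligence Research* 33.

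[Montanari1974] Montanari, U. 1974. Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences* 7.

[Ruzzo1980] Ruzzo, W. 1980. Tree-size bounded alternation. *Journal of Computer and System Sciences* 21.

[Savitch1970] Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4.

[Valiant et al.1983] Valiant, L.; Skyum, S.; Berkowitz, S.; and Rackoff, C. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing* 12.

[Valiant & Vazirani1986] Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
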